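# How Far Loss Correction Can Take Decision Trees Under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss correction has been reported to do nothing for decision trees trained on noisy labels. We determine how much it, or any other loss design, can do. We count the leaves that greedy growth needs to reach clean error $\varepsilon$ on data with margin $\gamma$. For Gini trees, with or without forward correction, the answer is $(1/\varepsilon)^{\Theta(\kappa^2/\gamma^2)}$, where $\kappa$ is the condition number of the noise. Exact backward correction removes $\kappa$. Our main result is a lower bound for all losses. If the transition matrix is known only to accuracy $\rho$ and has least singular value at least $s$, then with three or more classes every loss needs $(1/\varepsilon)^{\Omega((1+\rho/s)^2/\gamma^2)}$ leaves in the worst case. A damped backward correction matches this bound.

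## INTRODUCTION AND RELATED WORK

When the process that corrupts labels is known, it can be built into the loss (Natarajan et al., 2013; Patrini et al., 2017). Sztukiewicz, Good and Dubrawski (2024) examined this idea for decision trees. They proved that forward correction leaves the tree structure unchanged and that backward correction amounts to a linear change of labels. Neither helped in their experiments, and they concluded that the standard loss designs do not carry over to trees.

Other work leaves the reach of this conclusion open. Ghosh et al. (2017) show that Gini splits tolerate symmetric binary noise, and Wilton and Ye (2024) design losses that resist noise by stopping early. Bounds on tree size go back to Kearns and Mansour (1999) for two clean classes, and Blanc et al. (2022) extend them to small adversarial noise. Blanc et al. (2021) use distracting features to defeat all impurities on clean data. Outside trees, the statistical cost of backward correction is polynomial in the norm of the inverse transition matrix (van Rooyen and Williamson, 2015). A singular matrix makes three-class linear classification hard for statistical query algorithms (Diakonikolas et al., 2025).

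How small a tree can the best loss grow, and how well must it know the noise? We answer with matching bounds. The negative conclusion extends to every loss when the noise is known too coarsely. When the noise is known accurately, the conclusion fails by an exponential factor.

## THEORETICAL ANALYSIS

Let $X\in\{-1,1\}^m$ list the outcomes of the candidate splits. The clean class $Y\in\{1,\dots,c\}$ is a function of $X$. The problem has *margin* $\gamma$ if, for every two classes, some affine function of $X$ with coefficients of absolute sum at most 1 is at least $\gamma$ on one class and at most $-\gamma$ on the other. This is the margin form of the weak learning assumption.

Given $(X,Y)$, the observed label is drawn from column $Y$ of a column-stochastic transition matrix $T$. Let $V$ be the space of vectors in $\mathbb R^c$ with coordinate sum zero, so $TV\subseteq V$. Norms are Euclidean or spectral. For a matrix $M$, put
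$$\sigma(M)=\min_{z\in V,\ \|z\|=1}\|Mz\|,\qquad \kappa(M)=\frac{1}{\sigma(M)}\max_{z\in V,\ \|z\|=1}\|Mz\|.$$

A loss $\mathcal L$ on one-hot labels $e_k$ defines the concave impurity $G(q)=\inf_{\hat y}\sum_kq_k\mathcal L(e_k,\hat y)$. We assume only that $G$ is finite on the simplex. A node $A$ with clean class distribution $p$ has cost $P(A)G(Tp)$, and the *gain* of a split is the decrease in total cost. Gains are thus computed from unlimited noisy data.

In a *greedy tree*, every internal node is split on a feature of maximal gain, and that gain is positive. *Best-first growth* always splits the leaf that offers the largest gain. The *clean error* of a tree is its error against $Y$ under the best labelling of its leaves.

Fix $0<\varepsilon\le 1/64$ and $0<\gamma\le 2^{-23}c^{-2}$. Let $S(\mathcal L,T)$ be the number of leaves that best-first growth needs to reach clean error $\varepsilon$, in the worst case over problems with margin $\gamma$ and over ties. It is infinite if growth can halt before then. We study the exponent
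$$\mathcal E(\mathcal L,T)=\frac{\ln S(\mathcal L,T)}{\ln(1/\varepsilon)}.$$
Implied constants depend only on $c$, and we have not optimized them.

**Backward correction can be exponentially better than forward correction.** For a matrix $B$, let $\mathcal L_B(y,\hat y)=\|By-\hat y\|^2$ with $\hat y\in\mathbb R^c$. The choice $B=I$ gives the Gini gain. By Sztukiewicz et al. (2024), forward correction has the same gains as $B=I$, and backward correction has those of $B=T^{-1}$.

**Theorem 1.** *For every transition matrix $T$ and every $B$ with $\sigma(BT)>0$,*
$$\mathcal E(\mathcal L_B,T)=\Theta\big(\kappa(BT)^2/\gamma^2\big).$$

Appendix A.3 gives the proof. Forward correction therefore has exponent $\Theta(\kappa(T)^2/\gamma^2)$, and backward correction has exponent $\Theta(1/\gamma^2)$. The hard problems have simple targets. Each has an error-free tree with at most $2^{\lceil1/\gamma\rceil}$ leaves, whatever $\kappa$ and $\varepsilon$ are.

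**No loss improves on damped backward correction.** Suppose that we hold only a transition matrix $\hat T$ with $\|T-\hat T\|\le\rho$, where $\rho>0$. Let $\hat T_V:V\to V$ be its restriction, and let $\Pi$ be the orthogonal projection onto $V$. Define the *damped correction*
$$B_\rho=(\hat T_V\hat T_V^\top+\rho^2I)^{-1/2}\,\Pi .$$
Stabilizing the inverse is an old idea: Patrini et al. (2017) suggest mixing $\hat T$ with the identity. The next theorem shows that this particular form is optimal among all losses.

**Theorem 2.**

*(a) If $\|T-\hat T\|\le\rho$ and $\sigma(T)\ge s>0$, then $\mathcal E(\mathcal L_{B_\rho},T)=O\big((1+\rho/s)^2/\gamma^2\big)$.*

*(b) For every loss and every $T$, $\mathcal E(\mathcal L,T)=\Omega(1/\gamma^2)$.*

*(c) Let $c\ge3$, $\rho\le1$ and $0<s\le\rho/(80c^2)$. Let $\hat T$ be any transition matrix with $\sigma(\hat T)\le\rho/(20c^2)$. There is a nonempty finite family of transition matrices $T$, all with $\|T-\hat T\|\le\rho$ and $\sigma(T)\ge s$, such that every loss satisfies*
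$$\mathcal E(\mathcal L,T)=\Omega\big(\rho^2/(s\gamma)^2\big)$$
*for at least one eighth of the family.*

Appendix A.4 gives the proof. The lower bounds hold for all greedy trees, so they survive any order of expansion, pruning and relabelling of leaves. The loss may depend on $\hat T,\rho,s,\gamma$ and $\varepsilon$.

The theorem is tight for individual estimates. If $\sigma(\hat T)\le\rho/(20c^2)$, the best worst-case exponent over the matrices allowed in (a), when there are any, is $\Theta((1+\rho/s)^2/\gamma^2)$. If $\sigma(\hat T)\ge2\rho$, every candidate has $\sigma(T)\ge\rho$, and the best exponent is $\Theta(1/\gamma^2)$. We leave open the constant-factor window between these cases.

Part (c) applies even when the true class is always the most likely label. Take $\rho=1/25$ and the singular $\hat T$ with columns $(0.6,0.4,0)$, $(0.3,0.4,0.3)$ and $(0,0.4,0.6)$. In every candidate $T$, the diagonal entry leads its column by at least $0.02$. Yet every fixed loss has exponent $\Omega(1/(s\gamma)^2)$ for some candidate with $\sigma(T)\ge s$. If the loss is minimized by the mean label, forward correction with the *true* $T$ has the same gains and the same lower bound.

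Symmetric losses are covered too. They cannot be dismissed through Theorem 2 of Sztukiewicz et al. (2024), which asserts that plurality indicators are optimal leaf values but needs a further hypothesis when $c\ge3$. With $u$ the uniform distribution, the loss $1-\cos\angle(y-u,\hat y-u)$ is symmetric and non-negative (compare Lemire Paquin et al., 2026). At frequencies $(2/3,1/3,0)$, the mean has loss $1-1/\sqrt3$, while the plurality indicator has the larger loss $1/2$.

**About $1/s^2$ trusted labels per class are necessary and sufficient.** The matrix is often estimated from examples whose true class is known (Hendrycks et al., 2018).

**Corollary 3.** *Let $c\ge3$ and $0<s\le1$. Suppose the loss is chosen from $n$ independent noisy labels of each class. For every $T$ with $\sigma(T)\ge s$, damped correction achieves*
$$\mathcal E=O\Big(\frac1{\gamma^2}\Big(1+\frac1{ns^2}\Big)\Big)$$
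*with probability at least $0.99$. For every rule of choice, some such $T$ forces an exponent of at least this order with probability at least $1/16$.*

Appendix A.5 gives the proof.

## EMPIRICAL ANALYSIS

We run no new experiments, but the theory bears on the existing ones. Sztukiewicz et al. (2024) flip labels uniformly. Such a matrix acts on $V$ as a scalar, as does every two-class matrix. Backward correction then multiplies all Gini gains by one constant, even on a finite sample, so it can change a Gini split only through ties.

A difference appears when some classes are confused more than others. With three classes, let $T_s$ swap the first two labels with probability $(1-s)/2$. Its singular values on $V$ are $s$ and $1$. Theorems 1 and 2 give the following exponents, where $T_{\hat s}$ is an estimate with $0<\hat s\le s$.

| Correction of the Gini tree | Order of $\gamma^2\mathcal E$ |
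|---|---|
| None, or forward with $T_s$ | $1/s^2$ |
| Backward with $T_s$ | $1$ |
| Backward with $T_{\hat s}$ | $(s/\hat s)^2$ |
| Damped with $T_{\hat s}$ and $\rho=s$ | $1$ |

## CONCLUSION

What a loss can do for a greedy tree is governed by the ratio of the estimation error to the least singular value of the noise. When this ratio is bounded, damped correction recovers the noise-free exponent up to a constant. When it is large, every loss pays its square in the worst-case exponent. These results concern population gains and one loss fixed before growth. Methods that re-estimate the noise during growth are not covered.

## REFERENCES

G. Blanc, J. Lange, A. Malik and L.-Y. Tan. Popular decision tree algorithms are provably noise tolerant. arXiv:2206.08899, 2022.

G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819, 2021.

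I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

A. Ghosh, N. Manwani and P. S. Sastry. On the robustness of decision tree learning under label noise. PAKDD, 2017.

D. Hendrycks, M. Mazeika, D. Wilson and K. Gimpel. Using trusted data to train deep networks on labels corrupted by severe noise. NeurIPS, 2018.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. JCSS 58(1), 1999.

A. Lemire Paquin, B. Chaib-Draa and P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.

N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. NeurIPS, 2013.

G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR, 2017.

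L. Sztukiewicz, J. H. Good and A. W. Dubrawski. Exploring loss design techniques for decision tree robustness to label noise. ICLR Tiny Papers, 2024.

B. van Rooyen and R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.

J. Wilton and N. Ye. Robust loss functions for training decision trees with noisy labels. AAAI, 2024.

## A THEORY AND PROOFS

### A.1 Tree growth with a distorted Gini gain

Consider a node $A$ with clean class probabilities $p_1\ge p_2\ge\cdots$, where $p_2>0$, and omit absent classes. A split sends a fraction $0<\tau\le1/2$ of the node, and a fraction $a_k$ of class $k$, to its smaller child. Its clean Gini gain per unit mass is
$$\Gamma=\tau(1-\tau)\|p^{\rm left}-p^{\rm right}\|^2=\frac{\sum_kp_k^2(a_k-\tau)^2}{\tau(1-\tau)}.$$

The Gini bound of Kearns and Mansour (1999) is exponential in $1/\varepsilon$, which is too weak here. We use their square-root criterion as a potential, with a slightly smaller exponent. For $0<\lambda\le1$, put
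$$\delta=\frac{\lambda^2}{800c^7},\qquad\alpha=\frac{1-\delta}2,\qquad\Psi(A)=\sum_{j<k}\big(P(A,Y=j)\,P(A,Y=k)\big)^\alpha .$$

**Lemma 4.** *If $\Gamma\ge2\lambda^2p_2^2$, the values of $\Psi$ at the two children sum to at most $\Psi(A)$.*

*Proof.* Put $d_k=(\sqrt{a_k}-\sqrt{a_1})^2$ and $Q=\sum_{k\ge2}p_k^\alpha d_k$. Note that $p_ka_k\le\tau$, and so $a_1\le c\tau$.

We first bound $Q$ from below. Since $\tau=\sum_kp_ka_k$,
$$2\sum_kp_k|a_k-a_1|\ge\sum_kp_k|a_k-\tau|\ge\sqrt{\tau(1-\tau)\Gamma}\ge\lambda p_2\sqrt\tau .$$
Hence some $k\ge2$, with $\omega=p_k/p_2\le1$, satisfies
$$\frac{\lambda\sqrt\tau}{2c}\le\omega|a_k-a_1|\le\omega d_k+2\omega\sqrt{c\tau d_k}.$$
Either $\omega d_k\ge\lambda\sqrt\tau/(4c)$ or $\omega^2d_k\ge\lambda^2/(64c^3)$. In both cases,
$$Q\ge p_2^\alpha\omega d_k\ge\frac{\lambda^2p_2^\alpha\sqrt\tau}{64c^3}.\tag{1}$$

For $j<k$, put $x=\sqrt{a_ja_k}$ and $y=\sqrt{(1-a_j)(1-a_k)}$. The split multiplies the $(j,k)$ term of $\Psi$ by $x^{1-\delta}+y^{1-\delta}$. We have $x+y\le1-\frac12(\sqrt{a_j}-\sqrt{a_k})^2$. The weighted AM–GM inequality gives $t^{1-\delta}\le(1-3\delta)t+3\delta t^{2/3}$. Using $y\le1$, we obtain
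$$x^{1-\delta}+y^{1-\delta}\le1-\tfrac14(\sqrt{a_j}-\sqrt{a_k})^2+3\delta(a_ja_k)^{1/3}.$$
Keep the negative term only for $j=1$, where $p_1^\alpha\ge c^{-1/2}$. The change in $\Psi$, divided by $P(A)^{2\alpha}$, is then at most
$$-\frac{Q}{4\sqrt c}+3\delta R,\qquad R=\sum_{j<k}(p_jp_k)^\alpha(a_ja_k)^{1/3}.$$

Since $\alpha\ge1/3$, we have $p_j^\alpha a_j^{1/3}\le\tau^{1/3}$. Since $a_k\le2c\tau+2d_k$, we have
$$(\tau a_k)^{1/3}\le(2\sqrt\tau+a_k)/3\le c\sqrt\tau+d_k.$$
Together with (1), these give
$$R\le c\sum_{k\ge2}p_k^\alpha(c\sqrt\tau+d_k)\le c^3p_2^\alpha\sqrt\tau+cQ\le65c^6Q/\lambda^2 .$$
Thus $3\delta R\le Q/(4c)$, and the change is not positive. ∎

**Lemma 5.** *If $\sigma(BT)>0$, then $\mathcal E(\mathcal L_B,T)=O(\kappa(BT)^2/\gamma^2)$.*

*Proof.* Scale $B$ so that $\sigma(BT)=1$, and put $\kappa=\kappa(BT)$ and $\lambda=\gamma/\kappa$. The impurity is $-\|Bq\|^2$ plus a linear function of $q$. A split therefore has gain
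$$P(A)\,\tau(1-\tau)\,\|BT(p^{\rm left}-p^{\rm right})\|^2,$$
which lies between $P(A)\Gamma$ and $\kappa^2P(A)\Gamma$.

At an impure node, the function separating the two largest classes has conditional means that differ by at least $2\gamma$. So some feature has $|a_1-a_2|\ge\gamma$, and hence $\Gamma\ge2\gamma^2p_2^2$. It follows that the feature of maximal gain has $\Gamma\ge2\lambda^2p_2^2$. By Lemma 4, the sum of $\Psi$ over the leaves never exceeds its value at the root, which is at most $c^2$.

If growth halts, all leaves are pure. Suppose instead that it makes $t$ splits. The quantities $P(A)\Gamma$ telescope to at most 1, so one of these splits has gain at most $\kappa^2/t$. Just before that split, every leaf satisfies $P(A)p_2^2\le1/(\lambda^2t)$. Since $2\alpha+\delta=1$ and $\alpha+2\delta\le1$, a leaf contributes clean error at most
$$cP(A)p_2\le c\big(P(A)^2p_2\big)^\alpha\big(P(A)p_2^2\big)^\delta\le c^2\,\Psi(A)\,(\lambda^2t)^{-\delta}.$$
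The total is at most $c^4(\lambda^2t)^{-\delta}$. Thus $t=\lceil\lambda^{-2}(c^4/\varepsilon)^{1/\delta}\rceil$ splits suffice, and $\ln(t+1)=O(\lambda^{-2}\ln(1/\varepsilon))$. ∎

*Leaf labels.* If $T$ is known, applying $T^{-1}$ to a leaf's noisy distribution recovers its best label. If $T$ is unknown but each diagonal entry leads its column by $\zeta>0$, the noisy plurality loses at most a factor $1+1/\zeta$ in error. Indeed, it agrees with the clean plurality whenever the leaf's conditional clean error $e$ satisfies $(1-e)\zeta>e$. Otherwise $1\le(1+1/\zeta)e$.

### A.2 A random walk that traps greedy growth

We build a problem in which a block of signal features determines the class, but greedy growth prefers to follow a slow random walk.

Let $v\in V$ and a class $a$ satisfy $v_a=\|v\|_\infty=1$. Let $j\ne a$ and $w=e_a-e_j$, and let $N\ge2^{17}$ be an integer. Define the distribution $p(0)$ by
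$$p_a(0)=\tfrac18,\qquad p_k(0)=\frac{|v_k|}{10ck}\quad(k\ne a,j),$$
with the remaining mass on class $j$. Put $p(i)=p(0)+iw/(8N)$, which is a distribution for $0\le i\le N+1$.

For $1\le i\le N$, no class has probability above $7/8$. The ratio $v_k/p_k(i)$ lies in $[4,8]$ for $k=a$ and in $[-2,2]$ for $k=j$. For every other class of positive probability it equals $\pm10ck$. These ranges are at least 2 apart. Also $4\gamma|v_k|\le p_k(i)$, so $p(i)\pm4\gamma v$ are distributions.

Whenever $q\pm z$ lie in the simplex, put
$$D_q(z)=G(q)-\tfrac12\big(G(q+z)+G(q-z)\big).$$
As a function of $z$, this is even, convex and non-negative, and $D_q(0)=0$. In particular $D_q(tz)\le tD_q(z)$ for $0\le t\le1$. Call $i\in\{1,\dots,N\}$ *good for $T$* if
$$D_{Tp(i)}\Big(\frac{Tw}{8N}\Big)\ge2D_{Tp(i)}(4\gamma Tv).\tag{2}$$

**Lemma 6.** *If at least $N/8$ indices are good for $T$, there is a problem with margin $\gamma$ on which every greedy tree of clean error at most $\varepsilon$ has at least $(1/\varepsilon)^{N^2/2^{34}}$ leaves. The problem has $O(N^3\ln(1/\varepsilon)+1/\gamma)$ features, and $\lceil1/\gamma\rceil$ of them determine the class.*

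*Proof.* **The walk.** Let $z_0<\dots<z_J$ be the good indices. The walk $Z_t$ is absorbed at $z_0$ and $z_J$. From an interior good index with gaps $g_-$ below and $g_+$ above, it moves to the next good index with probability $g_-/(g_-+g_+)$, and otherwise to the previous one.

This is a martingale whose steps have variance $g_-g_+\ge1$. Its expected absorption time from any start is therefore at most $N^2$. Put $H=2N^2\lceil\log_2(1/\varepsilon)\rceil$. Applying Markov's inequality to successive blocks of $2N^2$ steps shows that $Z_H$ is interior with probability at most $\varepsilon$.

Discard the $\lceil N/32\rceil$ smallest and the $\lceil N/32\rceil$ largest good indices, and the endpoints of all gaps longer than 128. Call the remaining good indices *marked*. There are at least $N/8-N/16-2-N/64\ge N/32$ of them. Define
$$h(x)=\sum_{b\text{ marked}}\frac{(\min(x,b)-z_0)\,(z_J-\max(x,b))}{z_J-z_0}.$$
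This function vanishes at $z_0$ and $z_J$. It is piecewise linear, and its slope drops by 1 at each marked index and nowhere else. At marked indices, $h\ge(N/32)^3/N=N^2/2^{15}$.

A step from an unmarked index preserves the expectation of $h$. A step from a marked index lowers it by $g_-g_+/(g_-+g_+)\le64$, and so retains at least the fraction $\beta=1-2^{21}/N^2$. Let $C_t$ count the steps taken from marked indices by time $t$. Then $\beta^{-C_t}h(Z_t)$ is a submartingale.

Start the walk at a good index that maximizes $h$, and put
$$K=\big\lfloor2^{-22}N^2\ln\tfrac1{32\varepsilon}\big\rfloor .$$
Stop the submartingale when $C_t=K$ or the walk is absorbed. It is bounded until then. By optional stopping, $C_t$ reaches $K$ at an interior index with probability at least
$$\beta^K\ge\exp(-2^{22}K/N^2)\ge32\varepsilon.$$
With probability at least $16\varepsilon$, this happens before time $H$.

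**The class and the signal features.** Run the walk for $H$ steps and draw $Y$ from $p(Z_H)$. Since $p$ is affine, the law of $Y$ given $Z_0,\dots,Z_t$ is $p(Z_t)$.

There are $\lceil1/\gamma\rceil$ signal features. Given the walk and $Y=k$, round $4\gamma v_k/p_k(Z_H)$ at random, without bias, to an adjacent value that the mean of these features can take. Draw the features uniformly among the vectors with that mean.

Rounding moves the mean by at most $2\gamma$. The means for different classes therefore lie in intervals at least $4\gamma$ apart, and they determine $Y$. If $b$ is the midpoint of the gap between two such intervals, the function $(\text{mean}-b)/2$ certifies margin $\gamma$ for those classes.

**The walk features.** We write these with values in $\{0,1\}$. The first is $\xi_1=\mathbf 1\{Z_1>Z_0\}$. For an interior good index $z$, let $\pi_z$ be the probability that a walk at $z$ is at $z$ again two steps later. For $2\le t\le H$, put
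$$\xi_{t,z}=\begin{cases}\mathbf 1\{Z_t=z\}&\text{if }Z_{t-2}=z,\\ \text{an independent Bernoulli}(\pi_z)\text{ bit}&\text{otherwise.}\end{cases}$$
A return to $z$ restores the class distribution $p(z)$. So in both cases,
$$P(\xi_{t,z}=1,\,Y=k\mid Z_0,\dots,Z_{t-2})=\pi_z\,p_k(Z_{t-2}).\tag{3}$$
This identity hides each step until the tree has read the step before it.

**The greedy choices.** Call an event $A=\{Z_0=i_0,\dots,Z_t=i_t\}$ of positive probability *live* if $t<H$ and $i_t$ is interior. The root is live. On a live event, one feature reveals the next step: $\xi_1$ if $t=0$, and $\xi_{t+1,i_{t-1}}$ otherwise.

Every other walk feature is independent of $Y$ given $A$, and so has zero gain. Those with time index at most $t+1$ are constants or independent bits. For those with a later time index, independence follows by averaging (3) over $A$.

A signal feature $x$ satisfies
$$P(x=\pm1,\,Y=k\mid A)=\tfrac12\big(p_k(i_t)\pm4\gamma v_k\big).$$
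Its gain is therefore $P(A)D_{Tp(i_t)}(4\gamma Tv)$.

The revealing feature moves the index by at least 1 in each direction and preserves its mean. By concavity of $i\mapsto G(Tp(i))$, its gain is at least $P(A)D_{Tp(i_t)}(Tw/(8N))$. By (2), this is at least twice the gain of a signal feature. Hence a greedy tree can split a live node only on its revealing feature.

**The count.** Call a live event a *target* if its last step is the $K$th step from a marked index. Targets are disjoint and have total probability at least $16\varepsilon$. Each has probability at most $(128/129)^K$.

In a greedy tree, every target either is a node or lies inside a live leaf. A live leaf has conditional clean error at least $1/8$. If the tree has clean error at most $\varepsilon$, its live leaves have total probability at most $8\varepsilon$. So targets of total probability at least $8\varepsilon$ are nodes, and the tree has at least $8\varepsilon(129/128)^K$ leaves.

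Finally, $\ln\frac1{32\varepsilon}\ge\frac18\ln\frac1\varepsilon$ and $\ln\frac{129}{128}\ge2^{-8}$. The logarithm of the number of leaves is thus at least
$$(2^{-33}N^2-1)\ln(1/\varepsilon)\ge2^{-34}N^2\ln(1/\varepsilon).\qquad∎$$

In each application below, the standing bound on $\gamma$ ensures that $N\ge2^{17}$.

### A.3 Proof of Theorem 1

Lemma 5 is the upper bound. For the lower bound, scale $B$ so that $\sigma(BT)=1$, and put $\kappa=\kappa(BT)$. Let $v\in V$ be a direction attaining $\sigma(BT)$, scaled so that $v_a=\|v\|_\infty=1$ for some $a$. Then $\|BTv\|\le\sqrt c$.

Every unit vector $z\in V$ equals $\sum_{k\ne a}z_k(e_k-e_a)$, with $\sum_k|z_k|\le\sqrt c$. Hence some $w=e_a-e_j$ has $\|BTw\|\ge\kappa/\sqrt c$.

For this loss, $D_q(z)=\|Bz\|^2$. With $N=\lfloor\kappa/(46c\gamma)\rfloor$, every index satisfies (2), and Lemma 6 applies. ∎

### A.4 Proof of Theorem 2

**Part (a).** Regard all maps as operators on $V$. We have
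$$\|B_\rho T\|\le\|B_\rho\hat T\|+\rho\|B_\rho\|\le2$$
and
$$\|(B_\rho T)^{-1}\|^2=\|T^{-1}(\hat T\hat T^\top+\rho^2I)T^{-\top}\|\le(1+\rho/s)^2+(\rho/s)^2 .$$
So $\kappa(B_\rho T)\le3(1+\rho/s)$, and Lemma 5 applies.

**Part (b).** Take $v=w=e_1-e_2$ and $N=\lfloor1/(64\gamma)\rfloor$. Then $4\gamma Tv=t\,Tw/(8N)$ with $0<t\le1/2$. Every index is good, and Lemma 6 applies.

**Part (c).** We construct matrices under which the walk follows the diagonals of a planar grid. Concavity will force every grid point to be good for one of its two diagonals.

*A base matrix.* Put $r=\rho/(20c^2)$, so that $\sigma(\hat T)\le r$ and $4s\le r$. Let
$$T_1=\Big(1-\frac\rho{4c}\Big)\hat T+\frac\rho{4c}\,u\mathbf 1^\top .$$
Its entries are at least $5r$. Also $\|T_1-\hat T\|\le\rho/4$ and $\sigma(T_1)\le r$.

Take a singular value decomposition of $T_1$ on $V$. Replace a smallest singular value by $4s$, and raise each of the others to $r$ if it is below $r$. Leave the action on $\mathbf 1$ unchanged. The resulting matrix $T_2$ has column sums 1 and satisfies $\|T_2-T_1\|\le r$.

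Let $v$ be the right singular vector that received the value $4s$, scaled so that $v_a=\|v\|_\infty=1$ for some $a$. Write $T_2v=4s\|v\|\nu$ with $\nu\in V$ a unit vector. If $z'\in V$ is orthogonal to $v$, then $T_2z'$ is orthogonal to $\nu$ and $\|T_2z'\|\ge r\|z'\|$.

Since $c\ge3$, there are at least two vectors of the form $e_a-e_j$, and they meet at $60^\circ$. Let $w$ be one whose angle with the line $\mathbb Rv$ is at least $30^\circ$. Let $w_\perp$ be its component orthogonal to $v$, and put $\ell=w_\perp/\|w_\perp\|^2$. Then
$$\ell^\top v=0,\qquad\ell^\top w=1,\qquad\|\ell\|\le\sqrt2 .$$
Put $N=\lfloor r/(256\sqrt c\,s\gamma)\rfloor=\Theta(\rho/(s\gamma))$, and define $p(i)$ as in Appendix A.2.

*The family.* For a sign $\pm$ and an integer $o$, let
$$T^{\pm,o}=T_2+\nu\,(\pm r\ell+\theta\mathbf 1)^\top,\qquad\theta=\frac{or}{8N}\mp r\,\ell^\top p(0).$$
The family consists of $T^{+,o}$ for $|o|<N$ and $T^{-,o}$ for $2\le o\le2N$. It has $4N-2$ members and does not depend on the loss.

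Let $T$ be a member. Its columns sum to 1 because $\nu\in V$. Since $|\theta|\le2r$, every entry of $T-T_1$ is at most $5r$ in absolute value. So $T$ is a transition matrix, and $\|T-\hat T\|\le\rho/4+5rc\le\rho$.

To bound $\sigma(T)$, write $z\in V$ as $z=xv/\|v\|+z'$ with $z'$ orthogonal to $v$. Then
$$Tz=(4sx\pm r\ell^\top z')\,\nu+T_2z',$$
and the two terms are orthogonal. Hence $r\|z'\|\le\|Tz\|$ and $4s|x|\le(1+\sqrt2)\|Tz\|$. As $4s\le r$, these give $4s\|z\|\le4\|Tz\|$. Thus $\sigma(T)\ge s$.

*The grid.* Put $b=T_2w/(8N)$ and $f=r\nu/(8N)$. Direct substitution gives
$$T^{\pm,o}p(i)=T_2p(0)+ib+(o\pm i)f,\qquad\frac{T^{\pm,o}w}{8N}=b\pm f.$$
Moreover $4\gamma T^{\pm,o}v=16\gamma s\|v\|\nu=tf$, where $0<t\le1/2$ by the choice of $N$.

Now fix any loss. For $(i,i')\in\{1,\dots,N\}^2$, let $q=T_2p(0)+ib+i'f$. This point is the image of $p(i)$ under both $T^{+,i'-i}$ and $T^{-,i'+i}$. The points $q\pm(b+f)$ and $q\pm(b-f)$ are images of $p(i\pm1)$, so they lie in the simplex. The vector $f$ is the midpoint of $b+f$ and $-(b-f)$. Since $D_q$ is even and convex,
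$$2D_q(tf)\le D_q(f)\le\max\{D_q(b+f),\,D_q(b-f)\}.$$
So $i$ is good for at least one of the two matrices.

Different grid points give different pairs of a matrix and an index. A member of the family therefore has at least $N/4$ good indices on average. No member has more than $N$, so at least one eighth of the members have at least $N/8$. Lemma 6 applies to each of them. ∎

### A.5 Proof of Corollary 3

Let $\hat T$ be the empirical transition matrix. Then $\mathbb E\|\hat T-T\|_F^2\le c/n$. By Markov's inequality, $\|\hat T-T\|\le10\sqrt{c/n}$ with probability at least $0.99$. Theorem 2(a) with $\rho=10\sqrt{c/n}$ gives the upper bound.

For the lower bound, put $\rho=1/(16c\sqrt n)$. If $s>\rho/(80c^2)$, then $1/(ns^2)=O(1)$, and Theorem 2(b) with $T=I$ suffices.

Otherwise, fix a transition matrix $T_0$ with $\sigma(T_0)=0$ and all entries at least $1/(2c)$, for example $u\mathbf 1^\top$. Take the family of Theorem 2(c) around $T_0$. Write $P_T$ for the law of the trusted sample under $T$.

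Every loss obeys the bound of Theorem 2(c) on at least one eighth of the family. By averaging, there is a member $T$ for which the chosen loss obeys it with $P_{T_0}$-probability at least $1/8$. Bounding the Kullback–Leibler divergence of each column by its $\chi^2$ divergence gives
$$\mathrm{KL}(P_T\,\|\,P_{T_0})\le2cn\|T-T_0\|_F^2\le2c^2n\rho^2=\tfrac1{128}.$$
By Pinsker's inequality, the total variation distance is at most $1/16$. So with $P_T$-probability at least $1/16$, the exponent is $\Omega(\rho^2/(s\gamma)^2)=\Omega(1/(ns^2\gamma^2))$. In this case $ns^2\le1$, so this is the claimed order. ∎
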